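\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsfonts}
\usepackage{amsthm}
\usepackage{geometry}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{A sharp depth hierarchy for neural operators}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A layer of a Fourier, low-rank or averaging neural operator evaluates finitely
many linear functionals of its input and then applies a pointwise map. One such
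layer is already universal. We prove that every further layer can nevertheless
reduce the required size exponentially. The lower bounds allow arbitrary
continuous pointwise maps, arbitrary continuous linear functionals and exact
real arithmetic. The target $G_k$ applies the input function $k$ times to its
own mean. A ReLU neural operator with $k+1$ layers and six channels approximates
$G_k$ to any accuracy on any compact set. On one fixed compact convex set, the
best error with $L\le k$ layers and $r$ functionals per layer has the exact order
$1/\log^{(k-L+1)}r$, where $\log^{(m)}$ is the $m$-fold logarithm. On
$\Lambda$-Lipschitz inputs, the number of functionals that $L$ layers need to
approximate $G_L$ to a fixed accuracy has the exact order
$\Lambda^{1/\lceil L/2\rceil}$. The proofs rest on a topological lower bound for
pointer chasing with real-valued messages.
\end{abstract}

\section{Introduction}

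Neural operators approximate mappings whose argument is a function. Many of the
architectures in use alternate two operations. The first is nonlocal and has
finite rank: it evaluates finitely many linear functionals of the current hidden
function, such as point values, Fourier coefficients or averages. The second is
pointwise: it updates the hidden function at each point, using the numbers just
obtained. The networks of Chen and Chen \cite{ChenChen} and DeepONets \cite{Lu}
perform the nonlocal operation once. Fourier and low-rank neural operators
\cite{Li,Kovachki} perform it in every layer.

Universality does not explain why this operation should be repeated. DeepONets
are universal, and so is a neural operator with a single averaging layer
\cite{LLS}. This leads to the depth hierarchy problem for neural operators:
\emph{is there, for every $L$, an operator that is cheap to approximate with
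$L+1$ nonlocal layers and expensive with $L$?}

The known lower bounds in operator learning address other questions. Lanthaler
et al.\ \cite{LMHM} separate linear from nonlinear reconstruction of the output.
The bounds of Lanthaler and Stuart \cite{LS} hold regardless of depth. The
Borsuk--Ulam argument of DeVore, Howard and Micchelli \cite{DHM} handles one
nonlocal layer, but it counts only the total number of measurements and does not
see the order in which they are made. The lower bounds for set functions in
\cite{Wagstaff,ZB} concern one pooling layer. Depth separations for feedforward
networks \cite{ES,Telgarsky} concern the cost of the pointwise maps, which will
be free here.

The closest results for several layers come from sequence models. Sanford, Hsu
and Telgarsky \cite{SHT} derive lower bounds for recurrent networks and
kernel-based attention from the communication complexity of pointer chasing
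\cite{PS,NW}. Chen, Peng and Wu \cite{CPW} use communication arguments for
decoder-only transformers. These proofs count bits and therefore assume bounded
precision. Lower bounds without this assumption are known for one attention layer
\cite{Koz} and for exact computation by smooth protocols \cite{Abelson}. The
assumption matters. One real number can encode a whole discrete input, and Krieg,
Novak and Ullrich \cite{KNU} showed that $\lceil\log_2m\rceil+1$ adaptively chosen
continuous measurements recover any vector of $\R^m$ to any accuracy.

In this paper we solve the hierarchy problem for uniform approximation. We make no
assumption on the precision, the weights, the number of channels or the size of
the pointwise networks. For a continuous function $u:[0,1]\to[0,1]$, let
\[
G_k(u)=\underbrace{u\circ\cdots\circ u}_{k}\Big(\int_0^1u\Big).
\]
We show that $k+1$ ReLU layers with six channels and one average each approximate
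$G_k$ to any accuracy on any compact set. For inputs with a logarithmic modulus
of continuity, the best error with $L\le k$ layers and $r$ functionals per layer
has the exact order $1/\log^{(k-L+1)}r$. Thus, for one operator on one compact
convex set, each layer removed adds one exponential to the cost. To our knowledge,
this is the first separation of all consecutive depths for neural operators.

For $\Lambda$-Lipschitz inputs and $0<\varepsilon<1/2$, we show that the least
$r$ for which $L$ layers approximate $G_L$ within $\varepsilon$ satisfies
\[
\frac{\Lambda^{1/\lceil L/2\rceil}}{320L}<r\le
24L\Big(\frac{\Lambda}{\varepsilon}\Big)^{1/\lceil L/2\rceil}.
\]
Here $\Lambda$ plays the role of the table size in pointer chasing. For a fixed
number of rounds, the bit complexity of that problem is linear in the table size.
Our upper bound shows that the corresponding statement for real messages is false
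once $L\ge3$.

The use of pointer chasing to separate depths is taken from the work cited above.
We replace the counting of bits by Yang's cohomological index \cite{Yang}. The
fact that some fibre of a continuous map retains a fixed fraction of a
topological dimension goes back to Gromov's inequality for widths \cite{Gromov}.
Antipodal arguments of this type were recently applied to adaptive measurements
by Ullrich \cite{Ullrich}; see \cite{Noisy} for related arguments of Colbrook and
of Sadeghi. Our main step treats two consecutive rounds for several players at
once, at the cost of one round. This produces the exponent $1/\lceil L/2\rceil$.

Section~2 defines the model and proves the lower bound for pointer chasing.
Section~3 contains the hierarchy theorems. Section~4 applies them to specific
architectures and input classes.

\section{Neural operators and protocols with real messages}

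We write $I=[0,1]$ and $t_+=\max\{t,0\}$. Spaces of continuous functions carry
the uniform norm.

\begin{definition}[Neural operator of depth $L$ and rank $r$]\label{def:no}
Let $L,r\ge1$. A \emph{neural operator of depth $L$ and rank $r$} is a mapping
$\cN:C(I)\to C(I)$, $\cN(u)=v_L$, where
\[
v_0(x)=\Phi_0(x,u(x)),\qquad
s_t=\lambda_t(v_{t-1}),\qquad
v_t(x)=\Phi_t(x,v_{t-1}(x),s_t)
\]
for $t=1,\dots,L$. Here $v_t\in C(I;\R^{d_t})$ with arbitrary $d_t$ and $d_L=1$,
the maps $\Phi_t$ are continuous, and the maps
$\lambda_t:C(I;\R^{d_{t-1}})\to\R^r$ are continuous and linear. We call
$S(u)=(s_1,\dots,s_L)$ the \emph{transcript} of $u$.
\end{definition}

\begin{remark}\label{rem:integral}
By induction, $v_{t-1}(x)=\varphi_t(x,u(x),s_1,\dots,s_{t-1})$ for continuous
maps $\varphi_t$, $1\le t\le L+1$. The Riesz representation theorem gives
\begin{equation}\label{eq:integral}
s_t=\int_I \mu_t(dx)\,\varphi_t(x,u(x),s_1,\dots,s_{t-1}),
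\end{equation}
where $\mu_t$ is a matrix of finite signed measures. Conversely, a sequence of $L$
measurements \eqref{eq:integral}, followed by a continuous function of
$(s_1,\dots,s_L)$, is a neural operator of depth $L$. It suffices to keep $u(x)$,
the earlier measurements and the next integrand as channels.
\end{remark}

The next lemma allows us to ignore continuity of the last map in constructions.
It is a standard partition-of-unity argument; compare \cite[Lemma~9]{KNU} and the
proof of \cite[Theorem~3.1]{Ism}.

\begin{lemma}\label{lem:decoder}
Let $V$ be compact and let $S:V\to\R^n$ and $G:V\to\R$ be continuous. Suppose that
some function $\Gamma:S(V)\to\R$ satisfies $|\Gamma(S(u))-G(u)|<\varepsilon$ on
$V$. Then a continuous function $\R^n\to\R$ has the same property.
\end{lemma}

\begin{proof}
For $y\in S(V)$, the compact set $S(\{u:|G(u)-\Gamma(y)|\ge\varepsilon\})$ does not
contain $y$. Let $U_y$ be its complement. Choose finitely many $U_{y_i}$ covering
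$S(V)$ and a subordinate partition of unity $(\pi_i)$ on $S(V)$. The function
$\sum_i\Gamma(y_i)\pi_i$ has the required property and extends to $\R^n$ by
Tietze's theorem.
\end{proof}

If $I$ is divided into pieces, the integral \eqref{eq:integral} becomes a sum in
which each term sees the input on one piece only. We describe this situation
abstractly.

\begin{definition}[Protocol with real messages]\label{def:protocol}
Player $0$ holds $a_0\in[-1,1]$, and player $j$ holds $a_j\in[-1,1]^N$ for
$j=1,\dots,L$. A \emph{protocol with $L$ rounds and rank $r$} consists of
continuous $\R^r$-valued maps $m_{t,j}$, called messages. Its transcript
$(s_1,\dots,s_L)$ is defined by
\[
s_t=\sum_{j=0}^L m_{t,j}(a_j;s_1,\dots,s_{t-1}),\qquad t=1,\dots,L.
\]
\end{definition}

We use \v{C}ech cohomology of compact metrizable spaces with coefficients in
$\Z_2$, and the following standard facts (see \cite{Bredon,Spanier,Yang}).

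\begin{itemize}
\item[(H1)] A class that vanishes on a closed set vanishes on a neighbourhood of
it. If closed sets $X_1,\dots,X_m$ cover $X$ and $\alpha_i\in H^*(X)$ vanishes on
$X_i$, then $\alpha_1\cdots\alpha_m=0$.
\item[(H2)] The cross product of nonzero classes is nonzero.
\item[(H3)] A free involution on $P$ determines a class $w\in H^1(P/\Z_2)$, which
is natural under equivariant maps. For the antipodal involution on $S^{n-1}$ we
have $w^{n-1}\ne0$ and $w^n=0$.
\end{itemize}

\begin{definition}[Index]
For a compact set $F\subset[-1,1]^N$, let
\[
P(F)=\{(a,a')\in F\times F:\ \|a-a'\|_\infty=2\},
\]
with the involution that exchanges $a$ and $a'$. The \emph{index} $\ind F$ is the
largest $h$ such that $w^h\neq0$ on $P(F)/\Z_2$. It is $-1$ if $P(F)$ is empty.
\end{definition}

The map $a\mapsto(a,-a)$ on the boundary of the cube is equivariant. Hence
\begin{equation}\label{eq:cube}
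\ind\,[-1,1]^N\ge N-1.
\end{equation}

\begin{lemma}\label{lem:free}
If $\ind F\ge1$, then some coordinate takes every value of $[-1,1]$ on $F$.
\end{lemma}

\begin{proof}
Suppose that, for each $i$, the $i$th coordinate omits a value $c_i\in[-1,1]$. The
vector $\epsilon(a)=(\operatorname{sign}(a_i-c_i))_{i\le N}$ is then locally
constant on $F$. If $(a,a')\in P(F)$, then $\{a_i,a_i'\}=\{-1,1\}$ for some $i$,
so $\epsilon(a)\ne\epsilon(a')$. Comparing these two vectors lexicographically
gives a continuous equivariant map $P(F)\to S^0$. By (H3), $w=0$.
\end{proof}

The following fact is classical. We include its short proof.

\begin{lemma}\label{lem:fibre}
Let $Z$ be compact and metrizable and let $\Theta:Z\to\R^n$ be continuous. If
$\alpha\in H^*(Z)$ and $\alpha^{n+1}\ne0$, then $\alpha$ is nonzero on some fibre
of $\Theta$.
\end{lemma}

\begin{proof}
Suppose not. By (H1) and compactness, there is $\delta>0$ such that $\alpha$
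vanishes on the preimage of every closed set of diameter less than $\delta$. Take
a sufficiently fine triangulation of a cube containing $\Theta(Z)$. Consider the
closed stars of the barycentres of its simplices in the second barycentric
subdivision. They cover the cube and have diameter less than $\delta$, and stars
belonging to different simplices of the same dimension are disjoint. Grouping
their preimages by dimension, we cover $Z$ by $n+1$ closed sets on which $\alpha$
vanishes. By (H1), $\alpha^{n+1}=0$.
\end{proof}

The next lemma fixes two consecutive rounds of messages. The second message of
each player depends on the first messages of all the players, so their fibres
have to be chosen together.

\begin{lemma}\label{lem:two}
Let $p,q,r\ge1$ and let $F_1,\dots,F_p\subset[-1,1]^N$ be compact sets with
\[
\ind F_j\ge(2rp+1)q+2r .
\]
Let $f_j:F_j\to\R^r$ and $g_j:F_j\times\R^r\to\R^r$ be continuous. Then there are
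$b_j,c_j\in\R^r$ such that, with $y=b_1+\dots+b_p$, each of the sets
\[
F_j'=\{a\in F_j:\ f_j(a)=b_j,\ g_j(a,y)=c_j\}
\]
has index at least $q$.
\end{lemma}

\begin{proof}
Let $X=\prod_{j=1}^p (P(F_j)/\Z_2)$. Its points are tuples of unordered pairs
$\{a_j,a_j'\}$. Let $w_j\in H^1(X)$ be the pullback of the class $w$ of the $j$th
factor. It is the class of the double cover $\widetilde X_j\to X$ obtained by
ordering the $j$th pair. Put $\alpha=(w_1\cdots w_p)^q$. By the assumption and
(H2),
\begin{equation}\label{eq:nonzero}
\alpha^{2rp+1}\,w_1^{2r}\cdots w_p^{2r}\ne0.
\end{equation}

The functions
\[
\bar f_j=\frac{f_j(a_j)+f_j(a_j')}2,\qquad
Y=\sum_{j=1}^p\bar f_j,\qquad
\bar g_j=\frac{g_j(a_j,Y)+g_j(a_j',Y)}2
\]
are well defined and continuous on $X$. The map
\[
D_j=\bigl(f_j(a_j)-f_j(a_j'),\ g_j(a_j,Y)-g_j(a_j',Y)\bigr)\in\R^{2r}
\]
is continuous and odd on $\widetilde X_j$, so its Euclidean norm $|D_j|$ is a
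function on $X$. Let $Z\subset X$ be the set where all $|D_j|$ vanish.

We claim that $\alpha^{2rp+1}$ is nonzero on $Z$. Otherwise, by (H1) and
compactness, it vanishes on $\{\max_j|D_j|\le\delta\}$ for some $\delta>0$. Over
the set $\{|D_j|\ge\delta\}$, the map $D_j/|D_j|$ is an equivariant map into
$S^{2r-1}$. By (H3), $w_j^{2r}$ vanishes on this set. These $p+1$ closed sets
cover $X$, and (H1) contradicts \eqref{eq:nonzero}.

Apply Lemma~\ref{lem:fibre} to $\Theta=(\bar f_j,\bar g_j)_{j\le p}:Z\to\R^{2rp}$.
It gives a value $(b_j,c_j)_{j\le p}$ such that $\alpha$ is nonzero on the
corresponding fibre $Z'$. On $Z'$ we have $Y=y$ and $D_j=0$, so $a_j,a_j'\in F_j'$.
Hence the $j$th projection maps $Z'$ into $P(F_j')/\Z_2$. Since $w_j^q$ is a
factor of $\alpha$, it is nonzero on $Z'$. By naturality, $\ind F_j'\ge q$.
\end{proof}

We can now prove the lower bound for pointer chasing. In its statement,
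$\tau_{j,i}$ is the value that points to the $i$th coordinate of player $j$.

\begin{theorem}\label{thm:pointer}
Let $N=(5Lr)^{\lceil L/2\rceil}+1$ and let $\tau_{j,i}\in[-1,1]$ for $1\le j\le L$,
$1\le i\le N$. For every protocol with $L$ rounds and rank $r$ there exist indices
$i_1,\dots,i_L$, inputs $a_0,\dots,a_{L-1}$ and a set $F\subset[-1,1]^N$ such that
\begin{itemize}
\item[1)] $a_0=\tau_{1,i_1}$ and $a_{j,i_j}=\tau_{j+1,i_{j+1}}$ for $1\le j<L$;
\item[2)] the coordinate $i_L$ takes every value of $[-1,1]$ on $F$;
\item[3)] the transcript of $(a_0,\dots,a_{L-1},a_L)$ is the same for all
$a_L\in F$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $Q=5Lr$. For $1\le p\le L$ and $q\ge1$ we have $(2rp+1)q+2r\le Qq$. Thus
Lemma~\ref{lem:two} applies to any family of at most $L$ sets of index at least
$Qq$. Regard $a_0$ as a vector with the single coordinate $i_0=1$.

We shrink nonempty compact sets $F_0,\dots,F_L$ of inputs, starting from the full
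cubes. We say that \emph{stage $t$} has been reached, $1\le t\le L+1$, if indices
$i_1,\dots,i_{t-1}$ have been chosen and
\begin{itemize}
\item[(a)] $s_1,\dots,s_{t-1}$ are constant on $F_0\times\dots\times F_L$;
\item[(b)] for $j\le t-2$, we have $F_j=\{a_j\}$ with
$a_{j,i_j}=\tau_{j+1,i_{j+1}}$;
\item[(c)] the coordinate $i_{t-1}$ takes every value of $[-1,1]$ on $F_{t-1}$;
\item[(d)] $\ind F_j\ge Q^{\lceil(L-t+1)/2\rceil}$ for $t\le j\le L$.
\end{itemize}
By \eqref{eq:cube} we begin at stage $1$. Stage $L+1$ gives the theorem with
$F=F_L$.

Suppose that stage $t\le L$ has been reached. Write $s=(s_1,\dots,s_{t-1})$ and
$q=Q^{\lceil(L-t+1)/2\rceil-1}\ge1$. Apply Lemma~\ref{lem:two} to the single set
$F_t$, with $f=m_{t,t}(\cdot\,;s)$ and $g=0$, and replace $F_t$ by the resulting
subset. Its index is at least $1$, so by Lemma~\ref{lem:free} some coordinate
$i_t$ takes every value on it. Using (c), shrink $F_{t-1}$ to a point whose
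coordinate $i_{t-1}$ equals $\tau_{t,i_t}$. The messages of players $0,\dots,t$
in round $t$ are now constant. Let $c$ be their sum. If $t=L$, we have reached
stage $L+1$.

If $t<L$, apply Lemma~\ref{lem:two} to $F_{t+1},\dots,F_L$ with
\[
f_j(a)=m_{t,j}(a;s),\qquad g_j(a,y)=m_{t+1,j}(a;s,c+y),
\]
and replace these sets by the resulting subsets, which have index at least $q$.
Then $s_t=c+y$ is constant, and so are the messages of players $t+1,\dots,L$ in
round $t+1$. By Lemma~\ref{lem:free}, some coordinate $i_{t+1}$ takes every value
on $F_{t+1}$. Shrink $F_t$ to a point whose coordinate $i_t$ equals
$\tau_{t+1,i_{t+1}}$. Players $0,\dots,t$ now have fixed inputs, so $s_{t+1}$ is
constant as well. Since $q=Q^{\lceil(L-t-1)/2\rceil}$, we have reached stage
$t+2$. Repeating the argument leads to stage $L+1$.
\end{proof}

\section{Iteration operators and the depth hierarchy}

For $u\in C(I;I)$ define
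\[
G_0(u)=\int_0^1u(x)\,dx,\qquad G_k(u)=u\bigl(G_{k-1}(u)\bigr),\quad k\ge1.
\]
Each $G_k$ is continuous. We regard its values as constant functions on $I$. For
a compact set $V\subset C(I;I)$, put
\[
E_{L,r}(G_k,V)=\inf_{\cN}\ \sup_{u\in V}\ \sup_{x\in I}|G_k(u)-\cN(u)(x)|,
\]
where $\cN$ ranges over all neural operators of depth $L$ and rank $r$.

Let $\omega_V(t)=\sup\{|u(x)-u(x')|:u\in V,\ |x-x'|\le t\}$. By the
Arzel\`a--Ascoli theorem, $\omega_V(t)\to0$ as $t\to0$. A sequence
$\zeta_0,\dots,\zeta_k\in I$ is a \emph{$\gamma$-orbit} of $u$ if $\zeta_0=G_0(u)$
and $|\zeta_t-u(\zeta_{t-1})|\le\gamma$ for $1\le t\le k$. The errors
$e_t=|\zeta_t-G_t(u)|$ of such a sequence satisfy $e_0=0$ and
$e_t\le\gamma+\omega_V(e_{t-1})$. Consequently, for fixed $k$ and $V$,
\begin{equation}\label{eq:orbit}
\sup|\zeta_k-G_k(u)|\longrightarrow0\qquad\text{as }\gamma\to0,
\end{equation}
where the supremum is over all $u\in V$ and all $\gamma$-orbits of $u$.

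We first show that $k+1$ standard layers of fixed size suffice.

\begin{theorem}\label{thm:deep}
Let $V\subset C(I;I)$ be compact, $k\ge1$ and $\varepsilon>0$. There are matrices
$W_t,B_t$ and vectors $b_t$ with at most six rows, with
$\operatorname{rank}B_t=1$, such that the network
\[
v_0(x)=(x,u(x)),\qquad
v_t(x)=\Bigl(W_tv_{t-1}(x)+B_t\int_0^1v_{t-1}+b_t\Bigr)_+,\quad 1\le t\le k+1,
\]
satisfies $|v_{k+1}(x)-G_k(u)|\le\varepsilon$ for all $u\in V$ and $x\in I$. In
particular, $E_{k+1,1}(G_k,V)=0$.
\end{theorem}

\begin{proof}
Fix $0<h<1$. For $c\in I$ let
\[
g_c(x)=(x-c+h^2u(x))_+-(x-c)_+ .
\]
This function equals $h^2u(x)$ for $x\ge c$, vanishes for $x\le c-h^2$, and always
lies in $[0,h^2]$. It is nonincreasing in $c$. Hence
\[
0\le h^{-2}\int_0^1g_c-\int_c^1u\le h^2 .
\]
Given $\zeta\in I$, put $c=(1-h)\zeta$, so that $\zeta\in[c,c+h]\subset I$. The
number $h^{-3}\int_0^1(g_c-g_{c+h})$ is nonnegative and differs by at most $h$
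from the mean of $u$ over $[c,c+h]$. Therefore
\[
R_u(\zeta)=\frac1{h^3(1+h)}\int_0^1(g_c-g_{c+h})
\]
belongs to $I$, and $|R_u(\zeta)-u(\zeta)|\le\omega_V(h)+2h$.

Let $\zeta_0=G_0(u)$ and $\zeta_t=R_u(\zeta_{t-1})$. For $1\le t\le k$, let the
channels of $v_t$ be $x$, $u(x)$ and the four ReLU terms in $g_c$ and $g_{c+h}$,
where $c=(1-h)\zeta_{t-1}$. Each channel is the positive part of an affine
function of $x$, $u(x)$ and $\zeta_{t-1}$. Moreover, $\zeta_{t-1}$ is a fixed
linear function of $\int_0^1v_{t-1}$. Thus the layer has the stated form. The last
layer outputs $(\zeta_k)_+=\zeta_k$. By \eqref{eq:orbit}, the error is at most
$\varepsilon$ when $h$ is small.
\end{proof}

\begin{remark}
Only the weights depend on $V$ and $\varepsilon$. The theorem also holds, with the
same size, for every continuous activation $\sigma$ such that $\sigma(Mt)/M\to t_+$
locally uniformly as $M\to\infty$. This includes GELU, SiLU and softplus.
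\end{remark}

All our lower bounds follow from the next statement.

\begin{theorem}\label{thm:fool}
Let $N=(5Lr)^{\lceil L/2\rceil}+1$. Let $b,\psi_0,\psi_{j,i}\in C(I)$, where
$1\le j\le L$ and $1\le i\le N$, be bounded in absolute value by $1/2$, with at
most one of them nonzero at each point. Suppose that there are $A_0,\dots,A_L>0$
and points $x_{j,i}\in I$ such that
\[
\int_0^1b=\int_0^1\psi_{j,i}=0,\quad \int_0^1\psi_0=A_0,\quad
\psi_{j,i}(x_{j,i})=A_j,\quad \bigl|x_{j,i}-\tfrac12\bigr|\le A_{j-1}.
\]
Consider the functions
\begin{equation}\label{eq:ua}
u_a=\tfrac12+b+a_0\psi_0+\sum_{j,i}a_{j,i}\psi_{j,i},
\qquad a_0,a_{j,i}\in[-1,1].
\end{equation}
Then for every neural operator $\cN$ of depth $L$ and rank $r$ there is a set $U$
of such functions with
\[
G_L(U)=\bigl[\tfrac12-A_L,\tfrac12+A_L\bigr],
\]
and such that $\cN(u)(x)$ does not depend on $u\in U$ at any point $x$ where all
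$\psi_{L,i}$ vanish. In particular, if $V$ contains all the functions
\eqref{eq:ua}, then $E_{L,r}(G_L,V)\ge A_L$.
\end{theorem}

\begin{proof}
For $j\ge1$, let $I_j$ be the set where some $\psi_{j,i}$ is nonzero, and let
$I_0$ be the rest of $I$. On $I_j$ the function $u_a$ depends only on $a_j$. By
\eqref{eq:integral}, the transcript of $u_a$ is that of the protocol
\[
m_{t,j}(a_j;s_1,\dots,s_{t-1})
=\int_{I_j}\mu_t(dx)\,\varphi_t(x,u_a(x),s_1,\dots,s_{t-1}).
\]
These messages are continuous by dominated convergence.

Apply Theorem~\ref{thm:pointer} with $\tau_{j,i}=(x_{j,i}-\frac12)/A_{j-1}$. Let
$U$ consist of the functions $u_a$ with the resulting $a_0,\dots,a_{L-1}$ and with
$a_L\in F$. For $u_a\in U$ we have $G_0(u_a)=\frac12+a_0A_0=x_{1,i_1}$ and, by
induction,
\[
G_j(u_a)=\tfrac12+a_{j,i_j}A_j=x_{j+1,i_{j+1}},\qquad 1\le j<L.
\]
Hence $G_L(u_a)=\frac12+a_{L,i_L}A_L$, which takes every value in the stated
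interval.

The value $\cN(u)(x)$ is determined by $x$, $u(x)$ and the transcript. It is
therefore constant on $U$ for $x\notin I_L$. Such points exist because
$\psi_0\ne0$. At any of them, the error is at least $A_L$ for some $u\in U$.
\end{proof}

We now determine the order of the error at every depth on a single set of inputs.
Let $\omega(t)=1/\log(e/t)$ for $0<t\le1$, with $\omega(0)=0$ and $\omega(t)=1$ for
$t>1$. The set
\[
V_{\log}=\{u\in C(I;I):\ |u(x)-u(x')|\le\omega(|x-x'|)\text{ for all }x,x'\in I\}
\]
is compact and convex.

In the upper bounds we use an approximate point evaluation. For $\eta>0$ and
$\zeta\in I$, put
\begin{equation}\label{eq:T}
T_u(\zeta)=\frac{\int_0^1(\eta-|x-\zeta|)_+\,u(x)\,dx}
{\int_0^1(\eta-|x-\zeta|)_+\,dx}.
\end{equation}
Then $T_u(\zeta)\in I$ and $|T_u(\zeta)-u(\zeta)|\le\omega_V(\eta)$ for $u\in V$.
Extend $T_u$ to $\R$ by projecting its argument onto $I$. If $\zeta$ is a
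continuous function of earlier measurements, then $T_u(\zeta)$ is one scalar
measurement of the form \eqref{eq:integral}.

\begin{theorem}[Depth hierarchy]\label{thm:hierarchy}
For every $k\ge1$ there are $c_k,C_k,r_k>0$ such that
\[
\frac{c_k}{\log^{(k-L+1)}r}\le E_{L,r}(G_k,V_{\log})\le\frac{C_k}{\log^{(k-L+1)}r}
\]
for all $1\le L\le k$ and $r\ge r_k$. Moreover, $E_{k+1,1}(G_k,V_{\log})=0$.
\end{theorem}

\begin{proof}
The last assertion follows from Theorem~\ref{thm:deep}. Below, $\asymp$ means
equality up to factors depending only on $k$, for large $r$. We shall use the
implications
\begin{equation}\label{eq:logs}
\log\frac1t\asymp\log r\ \Rightarrow\ \omega(t)\asymp\frac1{\log r},\qquad
t\asymp\frac1{\log^{(m)}r}\ \Rightarrow\ \omega(t)\asymp\frac1{\log^{(m+1)}r}.
\end{equation}

We begin with the upper bound. The first layer measures $\zeta_0=G_0(u)$ and the
values $u(i/(r-1))$, $1\le i\le r-1$. For $2\le t\le L$, layer $t$ measures
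$\zeta_{t-1}=T_u(\zeta_{t-2})$. By \eqref{eq:orbit}, we can choose $\eta$ so that
$|\zeta_{L-1}-G_{L-1}(u)|\le1/r$ on $V_{\log}$. For $L\le t\le k$, let $\zeta_t$
be the value of $u$ at the sample point nearest to $\zeta_{t-1}$, with ties broken
to the left. These numbers are determined by the transcript. Their errors satisfy
\[
e_t\le\omega\bigl(e_{t-1}+1/(r-1)\bigr),\qquad L\le t\le k.
\]
By \eqref{eq:logs}, $e_k=O(1/\log^{(k-L+1)}r)$. Lemma~\ref{lem:decoder} and
Remark~\ref{rem:integral} give the upper bound.

For the lower bound, let $N$ be as in Theorem~\ref{thm:fool} and put
\[
M=4LN,\qquad t_0=(4M)^{-2},\qquad A=\omega(t_0)/32,\qquad \vartheta=\omega/8 .
\]
Let $\psi_0$ be the symmetric tent function of height $8A$ on $[0,\frac14]$. Its
integral is $A$. Divide $[\frac12,\frac12+A]$ into $LN$ equal intervals, indexed
by the pairs $(j,i)$. On its interval, let $\psi_{j,i}$ be piecewise linear with
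values $0,A,0,-A,0$ at five equally spaced points, including the endpoints, and
let it vanish elsewhere. Let $x_{j,i}$ be the second of these points. Finally, put
\[
b(x)=\vartheta\bigl(\dist(x,\R\setminus(\tfrac34,1))\bigr)
-\vartheta\bigl(\dist(x,\R\setminus(\tfrac14,\tfrac12))\bigr).
\]
The assumptions of Theorem~\ref{thm:fool} hold with $A_0=\dots=A_L=A$.

We check that $u_a\in V_{\log}$. The function $\omega$ is nondecreasing and
$\omega(t)/t$ is nonincreasing, so $\omega$ is subadditive. Hence $b$ has modulus
of continuity at most $2\vartheta=\omega/4$. The function $u_a-\frac12-b$ is
$M$-Lipschitz and bounded by $8A$, so its modulus of continuity is at most
$\min\{Mt,16A\}$. For $t\ge t_0$ we have $16A\le\omega(t)/2$. For $t\le t_0$, the
inequality $\log(e/t)\le2/\sqrt t$ gives $Mt/\omega(t)\le2M\sqrt t\le1/2$. Thus
$u_a\in V_{\log}$.

Given $\cN$, choose $u,u'\in U$ with $G_L(u)=\frac12$ and $G_L(u')=\frac12-A$.
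Every function \eqref{eq:ua} maps $\frac12-t$ to $\frac12-\vartheta(t)$ for
$0\le t\le\frac18$, and $\vartheta$ maps $[0,\frac18]$ into itself. Therefore
\[
G_k(u)=\tfrac12,\qquad G_k(u')=\tfrac12-\vartheta^{\circ(k-L)}(A).
\]
Since $\cN(u)(0)=\cN(u')(0)$, the error of $\cN$ is at least
$\frac12\vartheta^{\circ(k-L)}(A)$. We have $\log(1/t_0)\asymp\log r$, so
\eqref{eq:logs} shows that this quantity is of order $1/\log^{(k-L+1)}r$.
\end{proof}

Theorem~\ref{thm:hierarchy} does not distinguish between different powers of $r$.
On Lipschitz inputs we can identify the exact power. Let $V_\Lambda$ be the set of
$\Lambda$-Lipschitz functions from $I$ to $I$.

\begin{theorem}\label{thm:lipschitz}
Let $L\ge1$, $K=\lceil L/2\rceil$, $\Lambda\ge1$ and $0<\varepsilon<1/2$. The least
rank $r$ of a neural operator of depth $L$ that approximates $G_L$ within
$\varepsilon$ on $V_\Lambda$ satisfies
\[
\frac{\Lambda^{1/K}}{320L}<r\le24L\Big(\frac\Lambda\varepsilon\Big)^{1/K}.
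\]
\end{theorem}

\begin{proof}
\emph{Lower bound.} Suppose that $r\le\Lambda^{1/K}/(320L)$ and let $N=(5Lr)^K+1$.
Then
\[
16LN\le32L(5Lr)^K\le64^K(5Lr)^K\le\Lambda .
\]
Take $b=0$ and let $\psi_0$ be the symmetric tent function of height $\frac12$ on
$[0,\frac14]$, so that $A_0=\frac1{16}$. Divide $[\frac7{16},\frac9{16}]$ into $LN$
equal intervals and define $\psi_{j,i}$ and $x_{j,i}$ on them as in the preceding
proof, with height $A_j=\frac12$. The functions \eqref{eq:ua} are
$16LN$-Lipschitz, so they belong to $V_\Lambda$. By Theorem~\ref{thm:fool},
$E_{L,r}(G_L,V_\Lambda)\ge\frac12>\varepsilon$.

\emph{Upper bound.} Following the orbit leaves the network one step short. To make
up for this step, it searches for a rounding grid whose transitions are avoided by
almost all samples of $u$, and then compresses the rounded samples. This search is
a variant of the bisection in \cite{KNU}. It requires discrete decisions, which
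continuous maps cannot always make. We make each decision by comparing a point of
the orbit with thresholds that are known one layer earlier. If the comparison is
too close, then a threshold has predicted that point, and the missing step is
gained directly.

Put $\delta=\varepsilon/4$, $q=\lceil(\Lambda/\delta)^{1/K}\rceil$ and $n=q^K$.
Write $\xi_i=u(i/n)/\delta$ for $1\le i\le n$. By \eqref{eq:orbit}, choose $\eta>0$
so small that every $(\Lambda+1)\eta$-orbit $\zeta_0,\dots,\zeta_L$ of any
$u\in V_\Lambda$ satisfies $|\zeta_L-G_L(u)|\le\delta$. Use this $\eta$ in
\eqref{eq:T}.

For each word $\beta$ of length at most $K-1$ over $\{1,\dots,q\}$, choose a
nondegenerate closed interval $J_\beta$. Start with $J_\varnothing=[0,1]$, and let
$J_{\beta1},\dots,J_{\beta q}$ be disjoint and contained in the interior of
$J_\beta$. Choose continuous $1$-periodic functions $\chi_{\beta l}:\R\to[0,1]$
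that equal $1$ on $J_{\beta l}$ and, for fixed $\beta$, have disjoint supports in
$J_\beta+\Z$.

Let $\rho_\beta:\R\to\R$ be the continuous staircase function which, on each
interval $[m,m+1]$ with $m\in\Z$, rises linearly from $m$ to $m+1$ over
$m+J_\beta$ and is constant on either side. Then $|\rho_\beta(\xi)-\xi|\le1$, and
$\rho_\beta(\xi)$ is an integer for $\xi\notin J_\beta+\Z$.

Let $\Sigma$ be the set of vectors in $[0,1/\delta+1]^n$ with at most $q$
noninteger coordinates. The set $\Sigma-\Sigma$ lies in finitely many linear
subspaces of dimension at most $2q+1$, each spanned by an integer vector and at
most $2q$ coordinate vectors. A generic linear map $B:\R^n\to\R^{2q+1}$ is
injective on each of these subspaces, and hence on $\Sigma$. Fix such a map.

The network makes four kinds of measurements.

\begin{itemize}
\item[1)] Layer $1$ measures $\zeta_0=G_0(u)$. Layer $t$, $2\le t\le L$, measures
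$\zeta_{t-1}=T_u(\zeta_{t-2})$.

\item[2)] Put $d_\varnothing=1$. For $1\le\kappa\le K-1$, layer $2\kappa-1$
measures
\[
y_{\kappa,l}=\sum_{|\beta|=\kappa-1}d_\beta\sum_{i=1}^n\chi_{\beta l}(\xi_i),
\qquad 1\le l\le q.
\]
Let $(\pi_{\kappa,l})_{l\le q}$ be the probability vector proportional to
$(1+\min_{l'}y_{\kappa,l'}-y_{\kappa,l})_+$. Define the thresholds
$\theta_{\kappa,l}=\sum_{l'\le l}\pi_{\kappa,l'}$ for $0\le l\le q$. For
$|\beta|=\kappa-1$ put
\[
d_{\beta l}=d_\beta\,\min\Bigl\{1,\
\frac{(\zeta_{2\kappa-1}-\theta_{\kappa,l-1})_+}{\eta},\
\frac{(\theta_{\kappa,l}-\zeta_{2\kappa-1})_+}{\eta}\Bigr\}.
\]
The thresholds are continuous functions of the first $2\kappa-1$ layers of
measurements, and the $d_{\beta l}$ are continuous functions of the first
$2\kappa$.

\item[3)] For $1\le\kappa\le K-1$ and $2\kappa\le t\le L$, layer $t$ measures
$T_u^{\circ(t-2\kappa+1)}(\theta_{\kappa,l})$ for $0\le l\le q$. Each of these is
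one application of $T_u$ to a number already available.

\item[4)] Layer $2K-1\le L$ measures the vector
$\sum_{|\beta|=K-1}d_\beta\,B\bigl(\rho_\beta(\xi_1),\dots,\rho_\beta(\xi_n)\bigr)$.
\end{itemize}

All these measurements have the form \eqref{eq:integral}. The number used in any
one layer is at most
\[
1+(K-1)(q+1)+(2q+1)=(K+1)(q+1)\le24L(\Lambda/\varepsilon)^{1/K}.
\]
By Lemma~\ref{lem:decoder}, it remains to show that the transcript determines
$G_L(u)$ within $3\delta$. There are two cases, and the transcript shows which one
occurs.

Suppose first that $|\zeta_{2\kappa-1}-\theta_{\kappa,l}|\le\eta$ for some
$\kappa$ and $l$. Then
\[
\zeta_0,\ \dots,\ \zeta_{2\kappa-2},\ \theta_{\kappa,l},\
T_u(\theta_{\kappa,l}),\ \dots,\ T_u^{\circ(L-2\kappa+1)}(\theta_{\kappa,l})
\]
is a $(\Lambda+1)\eta$-orbit with $L+1$ terms. Its last term belongs to the
transcript and is within $\delta$ of $G_L(u)$.

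Suppose now that all these distances exceed $\eta$. Since $\theta_{\kappa,0}=0$
and $\theta_{\kappa,q}=1$, for each $\kappa$ there is a unique $l_\kappa$ with
\[
\theta_{\kappa,l_\kappa-1}+\eta<\zeta_{2\kappa-1}<\theta_{\kappa,l_\kappa}-\eta .
\]
Among the words of length $\kappa$, we thus have $d_\beta=1$ for
$\beta_\kappa=l_1\cdots l_\kappa$ and $d_\beta=0$ for all others. Let $\nu_\kappa$
be the number of indices $i$ with $\xi_i\in J_{\beta_\kappa}+\Z$, so that
$\nu_0=q^K$. The choice of the functions $\chi_{\beta l}$ gives
$\sum_ly_{\kappa,l}\le\nu_{\kappa-1}$ and $\nu_\kappa\le y_{\kappa,l_\kappa}$.
Since $\pi_{\kappa,l_\kappa}>0$,
\[
\nu_\kappa\le y_{\kappa,l_\kappa}<1+\min_ly_{\kappa,l}\le1+\nu_{\kappa-1}/q .
\]
As $\nu_\kappa$ is an integer, induction yields $\nu_\kappa\le q^{K-\kappa}$. In
particular, $\nu_{K-1}\le q$.

The vector $(\rho_{\beta_{K-1}}(\xi_i))_{i\le n}$ therefore belongs to $\Sigma$ and
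is determined by measurement 4). This gives each $u(i/n)$ within $\delta$. Since
$\Lambda/n\le\delta$, it gives $u(\zeta_{L-1})$ within $2\delta$. Finally,
$\zeta_0,\dots,\zeta_{L-1},u(\zeta_{L-1})$ is a $\Lambda\eta$-orbit, so
$|u(\zeta_{L-1})-G_L(u)|\le\delta$. The total error is at most $3\delta$.
\end{proof}

\begin{remark}
The hierarchy survives hard routing. Suppose that $\mu_t$ and $\varphi_t$ in
\eqref{eq:integral} may depend arbitrarily on $s_1,\dots,s_{t-1}$, with
$\varphi_t$ continuous only in $x$ and $u(x)$. In the proof of
Theorem~\ref{thm:pointer}, treat one round at a time and apply
Lemma~\ref{lem:two}, with $p=1$ and $g=0$, to each player separately. Each round
divides the guaranteed index by at most $5r$. Theorems~\ref{thm:pointer}
and~\ref{thm:fool} then hold with $N=(5r)^L+1$. Hence
Theorem~\ref{thm:hierarchy} remains true, and the lower bound in
Theorem~\ref{thm:lipschitz} becomes one of order $\Lambda^{1/L}$.
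\end{remark}

\begin{remark}
In both lower bounds, the outputs that we compare agree on a set of measure at
least $7/8$. The error bounds therefore hold, up to the factor $7/8$, when the
output is measured in $L_p(I)$, $1\le p\le\infty$. They also hold on $[0,1]^d$ for
inputs that depend only on the first coordinate: replace each set $I_j$ by
$I_j\times[0,1]^{d-1}$.
\end{remark}

\section{Examples illustrating Theorems~\ref{thm:fool}--\ref{thm:lipschitz}}

The first two examples identify the rank in familiar architectures. The other
three vary the inputs or their interpretation.

\medskip

\noindent\textbf{Example 1.}
A Fourier layer \cite{Li} with $d$ real channels and frequency cutoff $m$ is
\[
v\longmapsto\sigma\Bigl(Wv(x)+\sum_{|n|\le m}R_n\widehat v(n)e^{2\pi inx}+b(x)\Bigr).
\]
For continuous $\sigma$ and $b$, it has rank at most $d(2m+1)$. The lifting, the
projection and any pointwise subnetworks are absorbed into the maps $\Phi_t$. By
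Theorem~\ref{thm:hierarchy}, a Fourier neural operator with $L\le k$ layers that
approximates $G_k$ on $V_{\log}$ within a small $\varepsilon$ must satisfy
\[
d(2m+1)\ge\exp^{\circ(k-L+1)}(c_k/\varepsilon).
\]
The network of Theorem~\ref{thm:deep} is a Fourier neural operator with $k+1$
layers, $d=6$ and $m=0$. A DeepONet with $r$ sensors has depth $1$ and rank $r$ in
the sense of Definition~\ref{def:no}, whatever the depth of its branch and trunk
networks. Its number of sensors must therefore grow like a tower of height $k$.

\medskip

\noindent\textbf{Example 2.}
Consider a network acting on the tokens $(x_i,u(x_i))$ for a fixed finite set of
points $x_i$. Sums over tokens are continuous linear functionals. A pooling layer
of a Deep Sets network \cite{Zaheer} with latent dimension $d$ thus has rank $d$.
A noncausal linear attention head \cite{Katharopoulos} with $m$ positive features
and $d$-dimensional values communicates only through sums of key--value products
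and sums of key features. It has rank at most $m(d+1)$. The normalization is
continuous on the compact set of values that occur, and can be extended by
Tietze's theorem. Our lower bounds apply to stacks of such layers, for any number
of tokens and with no bound on the precision.

\medskip

\noindent\textbf{Example 3.}
Let $m\ge1$ and let $V$ be the closure in $C(I)$ of the set
$\{u:\|u-\frac12\|_{C^m}\le\frac12\}$, where $\|\cdot\|_{C^m}$ is the largest
uniform norm of a derivative of order at most $m$. Choose smooth functions
$\psi_0$ and $\psi$ of $C^m$-norm at most $\frac12$, supported in $(0,\frac14)$
and $(0,1)$, with
\[
A_0=\int\psi_0>0,\qquad \int\psi=0,\qquad \psi(\tfrac12)>0.
\]
Divide $[\frac12+\frac12A_{j-1},\frac12+A_{j-1}]$ into $N$ intervals of length
$h_j=A_{j-1}/(2N)$, and place a translate of $h_j^m\psi(\cdot/h_j)$ on each. Then
$A_j=\psi(\frac12)h_j^m\le A_{j-1}/2$, so all supports are disjoint.
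Theorem~\ref{thm:fool} with $b=0$ gives
\[
E_{L,r}(G_L,V)\ge c_{L,m}\,r^{-\lceil L/2\rceil(m+m^2+\dots+m^L)} .
\]
For inputs of any finite smoothness, depth $L$ therefore needs rank growing at
least like a power of $1/\varepsilon$, while depth $L+1$ needs constant size. We
do not claim that this exponent is optimal.

\medskip

\noindent\textbf{Example 4.}
Let $0<\varepsilon_r\le\frac1{16}$ tend to zero arbitrarily slowly. For each $r$,
form the functions \eqref{eq:ua} as in the proof of Theorem~\ref{thm:hierarchy},
but with $b=0$ and $A=\varepsilon_r$. They form a compact set that contains the
constant $\frac12$ and lies within distance $8\varepsilon_r$ of it. The union of
these sets is compact, and so is its closed convex hull $V$. By
Theorems~\ref{thm:deep} and~\ref{thm:fool},
\[
E_{L,r}(G_L,V)\ge\varepsilon_r\quad\text{for all }r,\qquad E_{L+1,1}(G_L,V)=0 .
\]
Thus no function of the accuracy and of the original size bounds the cost of
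removing one layer.

\medskip

\noindent\textbf{Example 5.}
Write $u(x)=x-f'(x)$. Then $G_k(u)$ is the result of $k$ gradient descent steps of
unit step size on $f$, started at $\frac12-\int_0^1f'$. Passing from $f'$ to $u$
is a pointwise map, so it changes neither depth nor rank. A neural operator of
constant width can compute the starting point in one layer and then carry out one
step per layer. By Theorem~\ref{thm:lipschitz}, on objectives with
$(\Lambda+1)$-Lipschitz gradient, saving even one of these layers at constant
accuracy requires rank at least of order $\Lambda^{1/\lceil k/2\rceil}$.

\section{Conclusion}

Neural operators with nonlocal layers of finite rank form a strict hierarchy in
depth, even when their pointwise maps are arbitrary continuous functions. For the
iteration operator $G_k$ on $V_{\log}$ we found the order of the error at every
depth. For Lipschitz inputs we found that the cost of removing the last layer has
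the exact exponent $1/\lceil L/2\rceil$.

The results concern the worst-case error over a compact set of inputs. They do not
cover full softmax self-attention, whose nonlocal part is not of finite rank. The
weights in Theorem~\ref{thm:deep} grow as the error decreases, and the upper bound
in Theorem~\ref{thm:lipschitz} controls the rank but not the size of the pointwise
maps. It remains open whether the total size of a ReLU neural operator of depth
$L\ge3$ that approximates $G_L$ on $V_\Lambda$ obeys a stronger lower bound than
its rank.

\end{document}
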